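# Streaming Ridge Approximation and the Price of the Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust frequent directions (RFD) approximates the covariance matrix of a stream by a low-rank matrix plus a multiple of the identity. This class of matrices is invariant under shifts of the spectrum, but the error of RFD is not: it is large even when the covariance is the identity. We ask whether a streaming algorithm must pay for such a noise floor. Let $\Lambda$ be the sum of the eigenvalues beyond the top $k$, and let $\tau$ be the same sum measured from the smallest eigenvalue. With memory for $O(m)$ rows, $m\ge 2k$, the optimal spectral error of deterministic one-pass algorithms is $\min\{\Lambda/m,\tau/\sqrt m\}$ up to logarithmic factors. We find the corresponding rate in every Schatten $p$-norm with $p\ge2$. The lower bound holds for arbitrary algorithms on streams of polynomial length. In contrast, error $O(\tau/m)$ is achievable with two deterministic passes or one randomized pass. We also prove that the factor $1/2$ in the bound of RFD is exactly optimal among continuous sketches.

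## 1. Introduction

A matrix sketch is a small summary that stands in for data too large to store. Most sketches sample or project at random (Halko et al., 2011). Frequent directions (FD) is the standard deterministic alternative (Liberty, 2013; Ghashami et al., 2016). Its guarantee holds even when later rows depend on the current sketch, as gradients do in online learning.

Luo et al. (2019) added one scalar to FD. Their robust frequent directions (RFD) reads the rows of $A\in\mathbb R^{T\times d}$ and approximates $M=A^\top A$ by a *ridge matrix* $B^\top B+\alpha I$, where $B$ has $m-1$ rows. If $\lambda_1\ge\dots\ge\lambda_d$ are the eigenvalues of $M$, then for $k<m$,
$$\|M-B^\top B-\alpha I\|_2\le\frac{\Lambda_k}{2(m-k)},\qquad \Lambda_k=\sum_{i>k}\lambda_i. \tag{1}$$
They also showed that the best ridge matrix of this size has error $(\lambda_m-\lambda_d)/2$. That error is at most
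$$\frac{\tau_k}{2(m-k)},\qquad \tau_k=\sum_{i>k}(\lambda_i-\lambda_d). \tag{2}$$

The two numerators differ by the noise floor $(d-k)\lambda_d$. For a low-rank signal in white noise, the floor is most of the tail, and it is what the term $\alpha I$ ought to absorb. RFD does not absorb it. On the stream $e_1,\dots,e_d$ with $m\mid d$, the covariance is $I$ and RFD returns $\frac{d}{2m}I$. We therefore ask: **how much of the gap between (1) and (2) can a streaming algorithm close?**

The table gives the answer for $k\le m/2$. Its last column takes $k$ constant and $d^{-1/2}\le\varepsilon\le c/\sqrt{\ln d}$. A tilde hides powers of $\ln d$.

| Algorithms | Spectral error with $O(md)$ numbers | Memory for error $\varepsilon\tau_k$ |
|---|---|---|
| Deterministic, one pass (Theorems 1–3) | $\tilde\Theta(\min\{\Lambda_k/m,\ \tau_k/\sqrt m\})$ | $\tilde\Theta(d/\varepsilon^2)$ |
| Deterministic, two passes (Theorem 4) | $O(\tau_k/m)$ | $O(d/\varepsilon)$ |
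| Randomized, one pass (Theorem 5) | $O(\tau_k/m)$ | $O(d/\varepsilon)$ |

Thus the rate of RFD is optimal for one deterministic pass until the floor is about $\sqrt m$ times the rest of the tail. A guarantee that ignores the floor costs a factor $1/\varepsilon$ in memory, and a second pass removes that cost. We also show that no continuous sketch improves the constant in (1), even with $d-m-1$ more real parameters than RFD (Theorem 6).

Several lines of work are related. Zhang (2014) studied ridge approximation offline, and Wang et al. (2016) combined spectral shifting with random column selection. Both use the Frobenius norm and may revisit the data. The space lower bound of Ghashami et al. (2016) concerns the size of the final summary and leaves the constant open. Such an argument cannot separate (1) from (2), since a small summary attains (2).

For *linear* sketches, the rate $\tau_k/\sqrt m$ is the one suggested by low-rank recovery (Recht et al., 2010; Candès and Plan, 2011) and by Gelfand widths (Hinrichs et al., 2021). RFD is not linear, so these results do not settle the question. Ganguly (2008) proved an $\Omega(\varepsilon^{-2})$ bound for all deterministic frequency estimators under unlimited deletions, by a reduction later developed by Li et al. (2014). Such reductions cancel far more mass than remains, and they can fail on short streams (Kallaugher and Price, 2020). In our problem cancelled mass is charged to $\Lambda_k$, so a direct argument is needed. For frequency estimation with bounded deletions, the deterministic lower bound of Zhao et al. (2022) covers only counter-based algorithms.

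To our knowledge, the lower bounds and the two-pass algorithm are new. Theorems 1 and 5 adapt known tools.

Section 2 fixes notation and the model. Section 3 treats one deterministic pass, and Section 4 removes the floor. Section 5 studies the constant in (1), and Section 6 concludes. The proofs are in the appendices.

## 2. Notation and Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_p}$ for the spectral, Frobenius, trace and Schatten $p$-norms, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in decreasing order. The positive and negative parts of a symmetric matrix satisfy $Z=Z_+-Z_-$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

For $2\le p\le\infty$ define
$$\psi_p(x,y)=\min\{x,y\}^{1-2/p}\,y^{2/p},$$
so that $\psi_2(x,y)=y$ and $\psi_\infty(x,y)=\min\{x,y\}$. By Hölder's inequality,
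$$\|Z\|_2\le x\ \text{ and }\ \|Z\|_F\le y\quad\Longrightarrow\quad\|Z\|_{S_p}\le\psi_p(x,y). \tag{3}$$
The eigendecomposition of $M$ gives
$$M=\lambda_dI+X,\qquad X=L+R,\qquad L,R\succeq0,\quad \operatorname{rank}L\le k,\quad \operatorname{tr}R=\tau_k. \tag{4}$$

Except in Theorem 6, we assume $0\le k\le m/2$ and $d\ge C_*m$ for a sufficiently large absolute constant $C_*\ge2048$. For smaller $d$, all of $M$ fits in $O(md)$ numbers.

### 2.1 Robust Frequent Directions

RFD starts from $B=0$ and $\alpha=0$. On a row $a$ it computes $\delta=\lambda_m(B^\top B+aa^\top)$ and updates
$$B^\top B\leftarrow(B^\top B+aa^\top-\delta I)_+,\qquad \alpha\leftarrow\alpha+\delta/2. \tag{5}$$
Its output satisfies (Ghashami et al., 2016; Luo et al., 2019)
$$0\preceq M-B^\top B\preceq2\alpha I,\qquad 2\alpha\le\Lambda_k/(m-k). \tag{6}$$

Truncating $X$ to rank $m-1$ leaves a remainder with spectral norm at most $2\tau_k/m$ and trace norm at most $\tau_k$. So some ridge matrix has $S_p$ error at most $2\tau_km^{1/p-1}$. We call $\tau_km^{1/p-1}=\psi_p(\tau_k/m,\tau_k/\sqrt m)$ the *offline rate*.

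We allow algorithms to output any symmetric matrix. Replacing the output by a nearest ridge matrix turns an error $e$ into at most $2e+2\tau_km^{1/p-1}$. Hence all our upper bounds also hold, up to constants, for outputs of the form used by RFD.

### 2.2 The Streaming Model

A deterministic one-pass algorithm with $S$ bits has at most $2^S$ states. Its next state is an arbitrary function of the current state, the current row and the row index. Its output is an arbitrary function of the final state. Only the memory carried between rows is counted, and fixed sign matrices are part of the program.

A stream is *bounded* if it has $d^5$ rows with integer entries of absolute value at most $d^3$. Theorems 2 and 3 use only bounded streams. We describe the algorithms in real arithmetic. Appendix F shows that on bounded streams $O(\log d)$ bits per number suffice, at the cost of larger constants and an additive error of $1$.

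## 3. Deterministic Sketching in One Pass

### 3.1 The Algorithm

By (6), RFD confines $M$ to a known matrix interval. A linear sketch gives a second estimate whose error is unaffected by the floor. Algorithm 1 clips that estimate to the interval. It uses the fixed linear map $\mathcal A$ of Lemma 1, which takes $O(md)$ inner products with sign matrices.

> **Algorithm 1: Clipped RFD**
> 1. In one pass, run RFD and accumulate $\mathcal A(M)$ and $\operatorname{tr}M$.
> 2. Over symmetric $Y$ and real $\delta$, minimize $\|Y\|_*$ subject to $\mathcal A(Y+\delta I)=\mathcal A(M)$ and $\operatorname{tr}(Y+\delta I)=\operatorname{tr}M$. Set $\tilde M=Y+\delta I$.
> 3. Clip the eigenvalues of $\tilde M-B^\top B$ to $[0,2\alpha]$, add $B^\top B$, and output the result $\hat M$.

The algorithm does not need to know $k$, $p$ or the floor.

### 3.2 Theoretical Analysis

**Theorem 1.** *Algorithm 1 stores $O(md)$ numbers. For all $2\le p\le\infty$,*
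$$\|M-\hat M\|_{S_p}\le2\,\psi_p\Big(\frac{\Lambda_k}{m},\frac{\tau_k}{\sqrt m}\Big).$$

This rate exceeds the offline rate by the factor $\min\{\Lambda_k/\tau_k,\sqrt m\}^{1-2/p}$. The floor therefore costs nothing in the Frobenius norm and up to $\sqrt m$ in the spectral norm. Our main result shows that the loss is unavoidable, because every algorithm confuses two streams that lie close to the floor.

**Theorem 2.** *Let $1\le j\le m$. For every deterministic one-pass algorithm with $md$ bits, there are two bounded streams that lead to the same final state and whose covariance matrices satisfy*
$$\operatorname{tr}M=\operatorname{tr}M'\le516\,m\,d^5,\qquad \max\{\tau_0(M),\tau_0(M')\}\le75\sqrt{jm\ln d}\;d^5,$$
$$\sum_{i=1}^j\sigma_i(M-M')\ge\frac{j\,d^5}{4}.$$

Varying $j$ gives the whole tradeoff.

**Theorem 3.** *Let $2\le p\le\infty$. Let $f$ be nondecreasing in both arguments, with $f(s\Lambda,s\tau)=sf(\Lambda,\tau)$ for $s>0$. Suppose a deterministic one-pass algorithm with $md$ bits guarantees $\|M-\hat M\|_{S_p}\le f(\Lambda_k,\tau_k)+1$ on all bounded streams. Then*
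$$f(\Lambda,\tau)\ge c\,\psi_p\Big(\frac{\Lambda}{m},\frac{\tau}{\sqrt{m\ln d}}\Big)\qquad\text{for all }0<\tau\le\Lambda.$$

Take $p=\infty$ and $f=\varepsilon\tau$ with $\varepsilon\le c/\sqrt{\ln d}$. Then spectral error $\varepsilon\tau_k$ requires $\Omega(\min\{d/(\varepsilon^2\ln d),d^2\})$ bits. By Theorem 1, $O(d(k+\varepsilon^{-2}))$ numbers suffice.

The proof of Theorem 2 cuts a random stream into blocks of $\Theta(m)$ sign vectors and fixes the states at the block boundaries. Many blocks remain interchangeable at each position. A transportation inequality shows that mixtures of them can add energy in a typical direction while moving little in trace norm. We use the same direction at all positions, so the gains add up. A common suffix then levels the rest of the spectrum.

## 4. Removing the Noise Floor

### 4.1 Two Deterministic Passes

One deterministic pass cannot measure the heavy directions of $X$ accurately enough. It can, however, find a small subspace outside of which $X$ is light. A second pass then reads $M$ on that subspace.

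Algorithm 2 uses the fixed matrices $\Omega_1,\dots,\Omega_q\in\{\pm1\}^{d\times\ell}$ of Lemma 6, where $q=\lceil d/m\rceil$ and $\ell=O(m)$. The matrix $Q_i=\Omega_i(\Omega_i^\top\Omega_i)^{-1/2}$ has orthonormal columns, so the floor does not affect the eigenvectors of $Q_i^\top MQ_i$.

> **Algorithm 2: Two-Pass Ridge Approximation**
> 1. In the first pass, accumulate $\operatorname{tr}M$ and $\Omega_i^\top M\Omega_i$ for all $i$. These determine $Q_i^\top MQ_i$.
> 2. Let $W_i$ hold orthonormal eigenvectors of $Q_i^\top MQ_i$ for its $\ell-m$ smallest eigenvalues. Write $F_i=Q_iW_i$.
> 3. Let $V$ hold orthonormal eigenvectors of $H=\sum_iF_iF_i^\top$ for its $2m$ smallest eigenvalues.
> 4. In the second pass, accumulate $MV$.
> 5. With $P=I-VV^\top$, output $\hat M=(M-PMP)+\dfrac{\operatorname{tr}(PMP)}{d-2m}P$.

The output is determined by $V$, $MV$ and $\operatorname{tr}M$.

**Theorem 4.** *Algorithm 2 stores $O(md)$ numbers. For all $2\le p\le\infty$,*
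$$\|M-\hat M\|_{S_p}\le C\tau_km^{1/p-1}.$$

The proof relies on $X\succeq0$. Each $F_i$ spans a subspace on which $X$ is very small, and positivity lets us add these bounds. The subspaces together cover all but $2m$ dimensions, whichever $m$ directions were dropped from each. This property is a quantitative relative of the subspace designs of Guruswami and Xing (2013). For other examples where adaptive measurements help on nonsymmetric convex sets, see Krieg et al. (2024).

### 4.2 One Randomized Pass

With randomness, a small principal submatrix locates the floor. We can then subtract the floor from a two-sided sketch (Clarkson and Woodruff, 2009; Tropp et al., 2017) after the stream ends.

**Theorem 5.** *There is a randomized one-pass algorithm with $O(md)$ stored numbers and $O(md)$ operations per row such that, for every fixed stream, with probability at least $0.9$,*
$$\|M-\hat M\|_{S_p}\le C\tau_km^{1/p-1}\qquad\text{for all }2\le p\le\infty.$$

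## 5. The Constant of Robust Frequent Directions

One scalar halves the error bound of FD, so one may ask what a few more can do. Real parameters can only be counted under a regularity assumption. We use continuity, as in the theory of nonlinear widths (DeVore et al., 1989), but require it only of the encoder.

The positive semidefinite matrices of rank at most $m$ form a set of dimension $N_m=md-m(m-1)/2$. By (5), the state $(B^\top B,\alpha)$ of RFD depends continuously on $A$. It lies in a set of dimension $N_{m-1}+1=N_m-(d-m)$.

**Theorem 6.** *Let $0\le k<m<d$ and $0\le\beta<1/2$. Let $\Phi$ be a continuous map from $\mathbb R^{d\times d}$ to a metric space of covering dimension $N$, and let $\Theta$ be any decoder. If*
$$\|A^\top A-\Theta(\Phi(A))\|_2\le\frac{\beta\Lambda_k}{m-k}\qquad\text{for all }A,$$
*then $N\ge N_m$.*

For $N_{m-1}<N<N_m$, the best coefficient of $\Lambda_k$ among continuous sketches of dimension $N$ is therefore exactly $1/(2(m-k))$. RFD attains it in one pass, although the competing encoders may see all the data at once.

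## 6. Conclusions

We have determined, up to logarithmic factors, what the noise floor costs in deterministic one-pass ridge approximation. We have also shown that a second pass or randomization removes the cost, and that the constant of RFD is optimal among continuous sketches.

The logarithmic gap between Theorems 1 and 3 remains open. The sign matrices in Algorithms 1 and 2 come from the probabilistic method, and both algorithms update more slowly than RFD. Explicit and fast constructions would be of interest.

## Appendix A. The Proof of Theorem 1

We use the restricted isometry property of sign measurements.

**Lemma 1** (Candès and Plan, 2011, Theorem 2.3). *For $s\le d$ there is a map $\mathcal A:\mathbb R^{d\times d}\to\mathbb R^n$ with $n=O(sd)$, whose coordinates are inner products with sign matrices, such that*
$$\tfrac12\|Z\|_F\le n^{-1/2}\|\mathcal A(Z)\|\le\tfrac32\|Z\|_F\qquad\text{whenever }\operatorname{rank}Z\le s.$$

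**Proof of Theorem 1.** Take $s=2048m$. We follow the null space argument of Recht et al. (2010), allowing for a free multiple of $I$.

Suppose $\mathcal A(Z)=0$. Split the SVD of $Z$ into consecutive pieces $Z_0,Z_1,\dots$ of $s$ terms each, the last possibly shorter. Then $\sum_{i\ge1}\|Z_i\|_F\le\|Z\|_*/\sqrt s$, and Lemma 1 gives $\|Z_0\|_F\le3\sum_{i\ge1}\|Z_i\|_F$. Hence
$$\|Z\|_F\le4\|Z\|_*/\sqrt s. \tag{7}$$

Let $Y$ be the minimizer in Step 2, and put $D=Y-X$. Let $\Pi$ project onto $\ker L$. Put $D_2=\Pi D\Pi$ and $D_1=D-D_2$. Since $(X,\lambda_d)$ is feasible,
$$\|L\|_*+\tau_k\ge\|Y\|_*\ge\|L\|_*+\|D_2\|_*-\|D_1\|_*-\tau_k.$$
We have $\operatorname{rank}D_1\le2k\le m$ and $\|D_1\|_F\le\|D\|_F$. Therefore $\|D\|_*\le2\sqrt m\|D\|_F+2\tau_k$.

By the constraints, $Z=\tilde M-M$ lies in $\ker\mathcal A$ and equals $D-(\operatorname{tr}D/d)I$. In particular $\|Z\|_*\le2\|D\|_*$. Using (7) and $d\ge s$,
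$$\|D\|_F\le\|Z\|_F+\frac{\|D\|_*}{\sqrt d}\le\frac{9\|D\|_*}{\sqrt s}\le\frac{\|D\|_*}{5\sqrt m}\le\frac25\|D\|_F+\frac{2\tau_k}{5\sqrt m}.$$
Thus $\|\tilde M-M\|_F\le\|D\|_F\le\tau_k/\sqrt m$.

Step 3 is the Frobenius projection onto the convex set $\{H:0\preceq H-B^\top B\preceq2\alpha I\}$. By (6), this set contains $M$ and has spectral diameter $2\alpha\le2\Lambda_k/m$. So $\|\hat M-M\|_F\le\tau_k/\sqrt m$ and $\|\hat M-M\|_2\le2\Lambda_k/m$. Now apply (3). ∎

## Appendix B. The Proofs of Theorems 2 and 3

For a distribution $\nu$ on $\{\pm1\}^n$, let $\mathrm{KL}(\nu)$ be its relative entropy with respect to the uniform distribution, in nats. We need two known inequalities.

**Lemma 2** (Marton, 1986). *There is a coupling of $x\sim\nu$ with a uniform $y\in\{\pm1\}^n$ whose expected Hamming distance is at most $\sqrt{n\,\mathrm{KL}(\nu)/2}$.*

**Lemma 3** (Tropp, 2015, Theorem 4.6.1, after symmetrization). *Let $Q$ be a sum of $g$ independent symmetric $d\times d$ matrices, each of spectral norm at most $\gamma$. Then $\mathbb E\lambda_1(Q-\mathbb EQ)\le2\gamma\sqrt{2g\ln d}$.*

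Set
$$g=\lceil128m/j\rceil,\qquad r=gj,\qquad \gamma=\frac1{16\sqrt{2g\ln d}}.$$
Then $128m\le r\le129m\le d/8$. A *block* is a tuple $x=(x_1,\dots,x_r)$ of vectors in $\{\pm1\}^d$. Put $G(x)=d^{-1}\sum_ix_ix_i^\top$, which is positive semidefinite with trace $r$. For a $j$-tuple $u$ of sign vectors, let $P(u)$ be the orthogonal projector onto their span.

The next lemma is the main step.

**Lemma 4.** *Let $\nu$ be a distribution on blocks. Put $\mu=\mathbb E_\nu G(x)$ and $\mathcal K=\operatorname{conv}\{G(x)-\mu:\nu(x)>0\}$, and define*
$$w(u)=\max_{Z\in\mathcal K}\big(\langle Z,P(u)\rangle-\gamma\|Z\|_*\big).$$
*For uniform $u$,*
$$\mathbb Ew(u)\ge j\Big(\frac34-\sqrt{\frac{8\,\mathrm{KL}(\nu)}{rd}}\Big).$$

**Proof.** By norm duality and the minimax theorem, for each $u$ there is a symmetric $Q(u)$ with $\|Q(u)\|_2\le\gamma$ and
$$w(u)=\max_{Z\in\mathcal K}\langle Z,P(u)-Q(u)\rangle. \tag{8}$$
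Couple $x\sim\nu$ with a uniform block $y$ by Lemma 2. Cut $y$ into $j$-tuples $u^1,\dots,u^g$, which are independent and uniform. Write $P=\sum_lP(u^l)$ and $Q=\sum_lQ(u^l)$. Taking $Z=G(x)-\mu$ in (8) for every $u^l$ gives
$$g\,\mathbb Ew(u)\ge\mathbb E\langle G(x),P\rangle-\langle\mu,\mathbb EP\rangle-\mathbb E\langle G(x),Q-\mathbb EQ\rangle. \tag{9}$$

For the first term, let $h_i$ be the Hamming distance between $x_i$ and $y_i$. Since $P\succeq y_iy_i^\top/d$ for each $i$,
$$\mathbb E\langle G(x),P\rangle\ge\mathbb E\sum_i\Big(1-\frac{2h_i}d\Big)^2\ge r-\frac4d\,\mathbb E\sum_ih_i\ge r-r\sqrt{\frac{8\,\mathrm{KL}(\nu)}{rd}}.$$

For the second term, $\mathbb EP$ commutes with all signed permutation matrices, so it is a multiple of $I$. Its trace is at most $r$, and hence $\langle\mu,\mathbb EP\rangle\le r^2/d\le r/8$.

For the third term, $\langle G(x),Q-\mathbb EQ\rangle\le r\lambda_1(Q-\mathbb EQ)$ holds pointwise, regardless of the dependence between $x$ and $y$. By Lemma 3 its expectation is at most $r/8$.

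Substitute these bounds in (9) and divide by $g$. ∎

**Proof of Theorem 2.** Put $J=d^4$ and $n=Jr$. Both streams begin with $J$ blocks.

*Step 1: fixing the states.* For a sequence $z=(z_1,\dots,z_J)$ of blocks, let $W(z)=\sum_iG(z_i)-(n/d)I$. For uniform $z$, this is a sum of $n$ independent centered matrices of Frobenius norm at most $1$. So at least half of all sequences satisfy
$$\|W(z)\|_F\le\sqrt{2n}. \tag{10}$$
Group these sequences by the list of the $J$ states at the ends of the blocks. The largest group $\mathcal T$ has density at least $2^{-mdJ-1}$.

Let $\nu_i$ be the law of $z_i$ for uniform $z\in\mathcal T$. Every block in the support of $\nu_i$ takes the fixed state before position $i$ to the fixed state after it. Hence all sequences in $\prod_i\operatorname{supp}\nu_i$ lead to the same state. By subadditivity of entropy,
$$\sum_i\mathrm{KL}(\nu_i)\le(mdJ+1)\ln2\le mdJ\le rdJ/128.$$

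*Step 2: choosing the directions.* Let $\mu_i,\mathcal K_i,w_i$ be the objects of Lemma 4 for $\nu_i$. By concavity of the square root, $\mathbb E\sum_iw_i(u)\ge jJ(3/4-1/4)$. So there are a tuple $u$ and matrices $Z_i\in\mathcal K_i$ whose sum $Z$ satisfies
$$\langle Z,P(u)\rangle\ge jJ/2+\gamma\|Z\|_*.$$
Each $\mathcal K_i$ is convex and contains $0$. After multiplying all $Z_i$ by a common factor in $(0,1]$, we have
$$\langle Z,P(u)\rangle=\frac{jJ}2,\qquad\|Z\|_*\le\frac{jJ}{2\gamma}=8J\sqrt{2jr\ln d}.$$

*Step 3: replacing mixtures by blocks.* We use Maurey's sampling argument. Draw independent $z_i'\in\operatorname{supp}\nu_i$ with $\mathbb EG(z_i')=\mu_i+Z_i$. Since $\|G(z_i')\|_F\le r$, some outcome $z'$ satisfies
$$\Big\|\sum_iG(z_i')-\sum_i\mu_i-Z\Big\|_F\le r\sqrt J.$$
Fix any $z\in\mathcal T$. By (10) and its average over $\mathcal T$,
$$\Big\|\sum_iG(z_i)-\sum_i\mu_i\Big\|_F\le2\sqrt{2n}\le r\sqrt J.$$
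So $E=W(z')-W(z)$ satisfies $\|E-Z\|_*\le2r\sqrt{dJ}\le J/4$. It follows that
$$\langle E,P(u)\rangle\ge jJ/4,\qquad\|E\|_*\le9J\sqrt{2jr\ln d}. \tag{11}$$
Also, $E$ is a difference of two positive semidefinite matrices of trace $n$. Hence $\operatorname{tr}E_\pm=\|E\|_*/2\le n$.

*Step 4: the common suffix.* Let $H=nI-dW(z)+dE_-$. By (10) and $n\ge2d^2$, we have $H\succeq0$ and $\|H\|_2\le2dn\le d^6/4$. Round the entries of $H^{1/2}$ to the nearest integers, obtaining $K$. Its entries have absolute value at most $d^3$, and $\|K-H^{1/2}\|_2\le d/2$. Therefore $\Delta=K^\top K-H$ satisfies
$$\|\Delta\|_2\le d^4/2+d^2/4\le J.$$
Append the rows of $K$ to both $z$ and $z'$, and pad with zero rows to length $d^5$. The two streams are bounded and end in the same state. The prefix $z$ has covariance $nI+dW(z)$, so
$$M=2nI+dE_-+\Delta,\qquad M'=2nI+dE_++\Delta.$$

Their common trace is at most $3nd+dJ\le4rd^5\le516md^5$. Since $\tau_0=\operatorname{tr}-d\lambda_d$, both matrices satisfy
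$$\tau_0\le d\|E\|_*/2+2dJ\le75\sqrt{jm\ln d}\;d^5.$$
Finally, $M'-M=dE$, and $P(u)$ is a projector of rank at most $j$. By (11), the top $j$ singular values of $M'-M$ sum to at least $jd^5/4$. ∎

**Proof of Theorem 3.** Let $F(x,y)=f(mx,\sqrt{m\ln d}\,y)$. The streams of Theorem 2 receive the same output, and $\|M-M'\|_{S_p}\ge j^{1/p}d^5/4$ by Hölder's inequality. Since $\Lambda_k\le\operatorname{tr}M$ and $\tau_k\le\tau_0$,
$$2\cdot516\,d^5F(1,\sqrt j)+2\ge j^{1/p}d^5/4.$$
Thus $F(1,\sqrt j)\ge cj^{1/p}$ for $1\le j\le m$.

Put $x=\Lambda/m$ and $y=\tau/\sqrt{m\ln d}$. If $y\le x$, then $F(x,y)\ge yF(1,1)\ge cy$. Otherwise $j=\lfloor y^2/x^2\rfloor$ lies in $[1,m]$ because $\tau\le\Lambda$, and
$$F(x,y)\ge xF(1,\sqrt j)\ge cx\big(y^2/(2x^2)\big)^{1/p}.$$
In both cases $F(x,y)\ge c\,\psi_p(x,y)$. ∎

## Appendix C. The Proof of Theorem 4

We collect three standard estimates. Parts (a) and (b) follow from Theorems 2.1 and 3.2 of Rudelson and Vershynin (2013). Part (c) follows from Theorem 5.39 of Vershynin (2012).

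**Lemma 5.** *Let $\Omega$ be uniform on $\{\pm1\}^{n\times\ell}$.*

*(a) If a fixed linear map $\mathcal L$ between Euclidean spaces has operator norm at most $1$ and Hilbert–Schmidt norm $h$, then $\|\mathcal L(\Omega)\|\ge h/2$ with probability at least $1-2e^{-ch^2}$.*

*(b) For fixed $Z$, we have $\|\Omega^\top Z\|_2\le C(\|Z\|_F+\sqrt\ell\|Z\|_2)$ with probability at least $1-2e^{-\ell}$.*

*(c) If a fixed $U$ has at most $\ell/C$ orthonormal columns, then all singular values of $\Omega^\top U$ lie in $[\sqrt\ell/2,2\sqrt\ell]$ with probability at least $1-2e^{-c\ell}$.*

**Lemma 6.** *Let $q=\lceil d/m\rceil$ and $\ell=Km$, where $K$ is a sufficiently large absolute integer. There are $\Omega_1,\dots,\Omega_q\in\{\pm1\}^{d\times\ell}$ of full column rank such that $\sum_iQ_iQ_i^\top\preceq CI$ and*
$$\sum_i\|Q_i^\top UO_i\|_F^2\ge m/64$$
*for all $U\in\mathbb R^{d\times2m}$ and $O_1,\dots,O_q\in\mathbb R^{2m\times m}$ with orthonormal columns.*

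**Proof.** Choose $\Omega=[\Omega_1,\dots,\Omega_q]$ uniformly at random. Note that $Kd\le q\ell\le2Kd$. By Lemma 5(b), with probability at least $0.9$ we have $\|\Omega\|_2\le C_0\sqrt{q\ell}$, where $C_0\ge1$ does not depend on $K$.

Put $h=\sqrt{q\ell m}$ and $\Gamma(U,O)=(\sum_i\|\Omega_i^\top UO_i\|_F^2)^{1/2}$. For fixed arguments, the map $\Omega\mapsto(\Omega_i^\top UO_i)_i$ has operator norm $1$ and Hilbert–Schmidt norm $h$. So $\Gamma(U,O)<h/2$ has probability at most $2e^{-cKmd}$.

Take spectral-norm nets of radius $\eta=1/(12C_0)$ for $U$ and for each $O_i$, consisting of matrices with orthonormal columns. By the volume bound, their product has at most
$$(3/\eta)^{2md+2m^2q}\le(3/\eta)^{6md}$$
points. For large $K$, we therefore have $\Gamma\ge h/2$ on the whole product with probability at least $0.9$.

Moving from $(U,O)$ to a nearby net point $(U',O')$ changes $\Gamma$ by at most
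$$\|\Omega^\top(U-U')\|_F+\eta\|\Omega^\top U'\|_F\le2\eta\sqrt{2m}\,\|\Omega\|_2\le h/4.$$
On these two events, $\Gamma\ge h/4$ everywhere.

Finally, apply Lemma 5(c) to each $\Omega_i^\top$. If $C_*$ is large enough, then with probability at least $0.9$ all singular values of all $\Omega_i$ lie in $[\sqrt d/2,2\sqrt d]$. Fix $\Omega$ in the intersection of the three events. Then
$$\sum_iQ_iQ_i^\top\preceq\frac4d\Omega\Omega^\top\preceq8C_0^2KI,\qquad\sum_i\|Q_i^\top UO_i\|_F^2\ge\frac{\Gamma^2}{4d}\ge\frac m{64}.\qquad∎$$

**Proof of Theorem 4.** The first pass stores $q\ell^2+1=O(md)$ numbers, and the second also stores $O(md)$.

We have $Q_i^\top MQ_i=\lambda_dI+Q_i^\top XQ_i$. By (4) and Weyl's inequality,
$$\|F_i^\top XF_i\|_2=\lambda_{m+1}(Q_i^\top XQ_i)\le\lambda_{m+1-k}(Q_i^\top RQ_i)\le\frac2m\operatorname{tr}(Q_i^\top RQ_i).$$
Summing over $i$ and using $\sum_iQ_iQ_i^\top\preceq CI$ gives
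$$\|X^{1/2}HX^{1/2}\|_2\le\sum_i\|F_i^\top XF_i\|_2\le C\tau_k/m. \tag{12}$$

Next we bound $H$ from below. Let $\bar F_i\in\mathbb R^{d\times m}$ complete $F_i$ to an orthonormal basis of the range of $Q_i$. The matrix $\bar F_i^\top V$ is $m\times2m$, so there is an $O_i$ with $m$ orthonormal columns and $\bar F_i^\top VO_i=0$. Lemma 6 yields
$$\operatorname{tr}(V^\top HV)\ge\sum_i\|F_i^\top VO_i\|_F^2=\sum_i\|Q_i^\top VO_i\|_F^2\ge m/64.$$
Thus the $2m$ smallest eigenvalues of $H$ average at least $1/128$. Every other eigenvalue is at least that large, so $H\succeq P/128$. By (12),
$$\|PXP\|_2=\|X^{1/2}PX^{1/2}\|_2\le C\tau_k/m,\qquad\operatorname{tr}(PXP)\le k\|PXP\|_2+\tau_k\le C\tau_k.$$

The error is
$$M-\hat M=PXP-\frac{\operatorname{tr}(PXP)}{d-2m}P.$$
It has spectral norm at most $C\tau_k/m$ and trace norm at most $C\tau_k$. Hölder's inequality finishes the proof. ∎

## Appendix D. The Proof of Theorem 5

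**Proof.** Draw independently a uniform $m$-subset $\mathcal I$ of the coordinates and uniform sign matrices $\Omega\in\mathbb R^{d\times Km}$ and $\Psi\in\mathbb R^{d\times K^2m}$. Here $K$ is a large absolute integer. Accumulate $M_{\mathcal I\mathcal I}$, $M\Omega$ and $M\Psi$.

At the end, let $\delta=\lambda_m(M_{\mathcal I\mathcal I})$ and $Y=M-\delta I$. Both $Y\Omega$ and $Y\Psi$ are known. With $Q$ an orthonormal basis of the range of $Y\Omega$, output the symmetric part of
$$\delta I+Q(\Psi^\top Q)^\dagger\Psi^\top Y.$$

By Weyl's inequality, $0\le\delta-\lambda_d\le(2/m)\operatorname{tr}R_{\mathcal I\mathcal I}$. The right side has mean $2\tau_k/d$. So with probability at least $0.95$, we have $\|Y-L\|_*\le41\tau_k$.

Define the norm $\rho(Z)=\|Z\|_2+\|Z\|_F/\sqrt m$, and let $U_0$ hold the top $m$ left singular vectors of $Y$. On the event above, $(I-U_0U_0^\top)Y$ has spectral norm at most $82\tau_k/m$ and trace norm at most $41\tau_k$. Hence $\rho((I-U_0U_0^\top)Y)\le C\tau_k/m$.

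Now let $U$ have $s$ orthonormal columns, and let $\Xi$ be an independent sign matrix with $\ell\ge K\max\{s,m\}$ columns. We claim that with probability at least $0.98$,
$$\rho\big(Y-U(\Xi^\top U)^\dagger\Xi^\top Y\big)\le C\rho(Z),\qquad Z=(I-UU^\top)Y. \tag{13}$$
By Lemma 5(c), $\Xi^\top U$ has full column rank and $\|(\Xi^\top U)^\dagger\|_2\le2/\sqrt\ell$. The matrix on the left of (13) then equals $Z-U(\Xi^\top U)^\dagger\Xi^\top Z$. Lemma 5(b) bounds $\|\Xi^\top Z\|_2$, and Markov's inequality gives $\|\Xi^\top Z\|_F\le10\sqrt\ell\|Z\|_F$ with probability at least $0.99$. This proves (13).

Apply (13) to $(U_0,\Omega)$. The rows of $U_0(\Omega^\top U_0)^\dagger\Omega^\top Y$ lie in the range of $Q$. Multiplying the residual on the right by $I-QQ^\top$ and transposing gives
$$\rho((I-QQ^\top)Y)\le C\tau_k/m.$$
Apply (13) again, to $(Q,\Psi)$. With overall probability at least $0.9$, we obtain $\rho(M-\hat M)\le C\tau_k/m$. The result follows from (3). ∎

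## Appendix E. The Proof of Theorem 6

**Proof.** We may assume that $\Theta$ takes symmetric values. Let
$$\mathcal B=\{X:0\preceq X\preceq I,\ \operatorname{rank}X\le m\},\qquad\phi(X)=\Phi(X^{1/2}).$$
On $\mathcal B$ we have $\Lambda_k\le m-k$, so $\|X-\Theta(\phi(X))\|_2\le\beta$. Fix $\gamma\in(\beta,1/2)$.

We first make the decoder continuous by the classical nerve construction. The compact set $\mathcal Y=\phi(\mathcal B)$ has covering dimension at most $N$. Each $y\in\mathcal Y$ has the open neighborhood
$$\mathcal U_y=\mathcal Y\setminus\phi\big(\{X\in\mathcal B:\|X-\Theta(y)\|_2\ge\gamma\}\big).$$
Choose a finite open refinement in which each point lies in at most $N+1$ sets. Take a subordinate partition of unity $(\chi_i)$, with $\chi_i$ supported in $\mathcal U_{y_i}$, and put
$$F(X)=\sum_i\chi_i(\phi(X))\,\Theta(y_i).$$
Then $F$ is continuous, $\|F(X)-X\|_2\le\gamma$, and $F(\mathcal B)$ lies in finitely many simplices of dimension at most $N$.

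Let $Y\succeq0$ have rank $m$ and $\|Y\|_2\le1/2-\gamma$. We claim that $(F(X)-I/2)_+=Y$ for some $X\in\mathcal B$. Let $V$ be an orthonormal basis of the range of $Y$. For symmetric $E$ with $\|E\|_2\le\gamma$, define
$$H=Y+I/2-E,\qquad X(E)=HV(V^\top HV)^{-1}V^\top H.$$
Here $0\prec H\preceq I$, and $X(E)$ is the Nyström approximation of $H$. It equals $H^{1/2}\Pi H^{1/2}$ for a projector $\Pi$ of rank $m$. Hence
$$X(E)\in\mathcal B,\qquad H-X(E)\succeq0,\qquad(H-X(E))V=0.$$

The map $E\mapsto F(X(E))-X(E)$ is continuous and sends the ball $\{\|E\|_2\le\gamma\}$ of symmetric matrices into itself. By Brouwer's theorem it has a fixed point. At that point,
$$F(X(E))-I/2=Y-(H-X(E)).$$
The two matrices on the right are positive semidefinite with orthogonal ranges. So the positive part is $Y$, as claimed.

The map $Z\mapsto(Z-I/2)_+$ is Lipschitz, so the image of $F(\mathcal B)$ has Hausdorff dimension at most $N$. It contains all the matrices $Y$ above, which form a set of dimension $N_m$. Therefore $N\ge N_m$. ∎

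## Appendix F. Finite Precision

On a bounded stream, the sign sketches, traces and submatrices are polynomially bounded integers and can be stored exactly. The output of Algorithm 2 is a polynomial of constant degree in $M$ and $V$. Rounding $V$ to $O(\log d)$ bits per entry therefore changes it by at most $1$ in Frobenius norm.

It remains to treat RFD inside Algorithm 1. Let $\eta=1/d$. Round $B$ after each step so that the changes to $B^\top B$ have total trace norm at most $\eta$, and keep $\alpha$ to accuracy $\eta$. This takes $O(\log d)$ bits per number.

Each step of (5) subtracts $\delta$ times a projector of rank $m$. Hence $M+\Delta=B^\top B+D$, where
$$\|\Delta\|_*\le\eta,\qquad0\preceq D\preceq2\alpha I,\qquad\operatorname{tr}D=2m\alpha.$$
It follows that $2(m-k)\alpha\le\sum_{i>k}\lambda_i(D)\le\Lambda_k+\eta$.

Widen the clipping interval by $3\eta$ on each side, so that the corresponding matrix interval still contains $M$. The Frobenius bound is unchanged, and the spectral bound grows by $O(\eta)$. If $\Lambda_k/m\ge\eta$, this costs a constant factor. Otherwise the Frobenius error is at most $\tau_k\le\Lambda_k<m\eta\le1$.

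## References

- E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.
- K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.
- R. A. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 1989.
- S. Ganguly. Lower bounds on frequency estimation of data streams. *CSR*, 2008.
- M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff. Frequent directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.
- V. Guruswami and C. Xing. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. *STOC*, 2013.
- N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- A. Hinrichs, J. Prochno and J. Vybíral. Gelfand numbers of embeddings of Schatten classes. *Math. Ann.*, 2021.
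- J. Kallaugher and E. Price. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.
- D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.
- Y. Li, H. L. Nguyen and D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.
- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- L. Luo, C. Chen, Z. Zhang, W.-J. Li and T. Zhang. Robust frequent directions with application in online learning. *JMLR*, 2019.
- K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.
- B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 2010.
- M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
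- J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- J. A. Tropp, A. Yurtsever, M. Udell and V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.*, 2017.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- S. Wang, L. Luo and Z. Zhang. SPSD matrix approximation via column selection: theories, algorithms, and extensions. *JMLR*, 2016.
- Z. Zhang. The matrix ridge approximation: algorithms and applications. *Machine Learning*, 2014.
- F. Zhao, D. Agrawal, A. El Abbadi and A. Metwally. SpaceSaving±: an optimal algorithm for frequency estimation and frequent items in the bounded-deletion model. *PVLDB*, 2022.
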